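# Data-Driven Prediction from Independent Gaussian Experiments: The Price of Not Knowing the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum mean-squared error (MSE) predictor and the confidence regions of Yin, Iannelli, and Smith depend on a model parameter that is replaced by an estimate in practice. This paper determines what the absence of a model must cost. The $M$ data trajectories and the predicted trajectory are assumed to be independent draws from one Gaussian law, with white output noise of known variance. Predictors are compared with the best model-based combination of the data trajectories. When $M$ exceeds a fixed multiple of the number of regressors, the smallest worst-case MSE ratio over all predictors is found up to a universal constant, and a closed-form thresholding predictor attains it. The bounds coincide asymptotically when $M$ is large and the past and future windows have very different lengths. In contrast, as $M$ grows, the original plug-in predictor improves on the subspace predictor by at most a factor of four, and its ratio grows at least linearly with the number of outputs. For confidence regions the cost is unbounded. A region valid for all systems must have diameter of order at least $M^{-1/4}$ whenever the lag is shorter than the past window. This order is attained on short-memory systems, where the model-based region has order $M^{-1/2}$.

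## I. Introduction

The response of an unknown linear system can be predicted by combining recorded trajectories. With exact and sufficiently rich data, the fundamental lemma of Willems et al. [1] shows that nothing is lost by doing so. With noisy data, the accuracy depends on which combination is chosen.

Yin, Iannelli, and Smith [2] derived a confidence region for a given combination and proposed the combination that minimizes the associated MSE. Both involve a matrix $\Gamma$ determined by the model. They replace it by an estimate and observe in single-output simulations that little changes. Later work derived the best linear unbiased predictor for a noise-free signal matrix [3], error bounds under bounded noise [4], and finite-sample confidence bounds for the noisy future trajectory [5]. Lower bounds for the predictive control problem are given in [6]. To our knowledge, it has not been determined how closely any data-driven method can approach the model-based constructions of [2].

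In this paper, the question is studied for independent Gaussian experiments with white output noise of known variance. Let $m$, $p$, and $q$ be the numbers of input, past output, and future output entries of a trajectory. The *price* of a predictor is its worst-case MSE ratio to the best model-based combination. For $M\ge16(m+p)$, the optimal price is shown to be

$$\rho=\frac{m+p}{m+\min(p,q)}\tag{1}$$

up to a universal factor. This factor tends to one when $M/(m+p)\to\infty$ and $p/q$ tends to zero or infinity. The lower bound covers every predictor, including those that identify a model. The upper bound needs no knowledge of the order and no assumption on stability or signal strength. For large $M$, the plug-in predictor of [2] has price at least about $1+p/(4m)$, which is unbounded even when $\rho=1$.

In addition, it is shown that no comparable result holds for confidence regions. On short-memory systems, validity without a model changes the best diameter from order $M^{-1/2}$ to order $M^{-1/4}$.

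The analysis identifies the predictors as singular value shrinkage rules. The basic rule implicit in [2] is the stable autoencoder of Josse and Wager [7]. The proposed rule is the positive-part estimator of Efron and Morris [8] with a raised threshold. Related risk results have an additive term of order $\min(p,q)^2$ [9], lose a constant factor [10], or concern fixed rank [11]. None of them gives the constant in (1), so a multiplicative bound for arbitrary rank is proved in Lemma 2.

*Notation.* The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the trace inner product by $\langle\cdot,\cdot\rangle$. Vertical stacking is denoted by $\mathrm{col}$ and the pseudoinverse by $\dagger$. The letter $c$ denotes universal constants. For a matrix $X$ with singular values $s_i$ and $t>0$,

$$\omega_t(X)=\sum_i\frac{t s_i^2}{t+s_i^2}=\min_T\ \|X(I-T)\|_F^2+t\|T\|_F^2,\tag{2}$$

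where the minimizer is $T=X^\top X(X^\top X+tI)^{-1}$.

## II. The Data-Driven Prediction Problem

### A. Problem Statement

Consider the system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t+w_t$$

with $n_u\ge1$ inputs and $n_y\ge1$ outputs, over the times $-L_0,\dots,L'-1$. It is observable with observability index (lag) $l\le L_0$. The noise is i.i.d. $\mathcal N(0,\sigma^2I)$ with known $\sigma$, independent of the inputs and the initial state. The outputs are scaled so that $\sigma=1$. Put

$$L=L_0+L',\quad m=n_uL,\quad p=n_yL_0,\quad q=n_yL',$$
$$k=\min(p,q),\quad n=\max(p,q),\quad \eta=\sqrt{k/n}.$$

The task is to predict the noise-free future output $\mathbf y_0\in\mathbb R^q$ from all the inputs $v\in\mathbb R^m$ and the measured past output $\mathbf y_{\rm ini}\in\mathbb R^p$. The signal matrix $Z=\mathrm{col}(U,Y_p,Y_f)$ contains $M\ge m+p+2$ measured trajectories. We write $\nu=M-m$.

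An *instance* is a system as above together with a zero-mean Gaussian law for $(x_{-L_0},v)$. This law may be singular, but $\mathrm{cov}(v)\succ0$. **Throughout, the columns of $Z$ and the predicted trajectory are independent draws from one instance.** A predictor is any measurable function $\mathcal F(Z,v,\mathbf y_{\rm ini})$. Its MSE is $J=\mathbb E\|\mathcal F-\mathbf y_0\|^2$.

Two standard facts are used. First, the extreme singular values of an $a\times d$ standard Gaussian matrix, $a\ge d$, satisfy [12, Thm. II.13]

$$\mathbb P(s_{\max}>\sqrt a+\sqrt d+t)\le e^{-t^2/2},\qquad \mathbb P(s_{\min}<\sqrt a-\sqrt d-t)\le e^{-t^2/2}.\tag{3}$$

Second, let $S_0$ be a $d\times d$ standard Wishart matrix with $a$ degrees of freedom. Each diagonal entry of $S_0^{-1}$ is distributed as $1/\chi^2(a-d+1)$. By Minkowski's inequality, when the factors below are positive,

$$\mathbb E(\operatorname{tr}S_0^{-1})^j\le\frac{d^j}{\prod_{i=1}^j(a-d+1-2i)},\quad\text{with equality for }j=1.\tag{4}$$

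### B. Weighted Predictors

Gaussian conditioning gives

$$\mathbf y_{\rm ini}=H_pv+r,\qquad \mathbf y_0=Hv+K\mathbf y_{\rm ini}+e.$$

Here $r\sim\mathcal N(0,\Lambda)$ is independent of $v$, $\Lambda\succeq I$, and $e$ is independent of $(v,\mathbf y_{\rm ini})$. Put $\tau_0=\mathbb E\|e\|^2$ and $\tau=\tau_0+q$. Every predictor has $J\ge\tau_0$. The error $e$ contains $-K$ times the past measurement noise as an independent summand, so

$$\|K\|_F^2\le\tau_0.\tag{5}$$

Likewise, $Y_f=HU+KY_p+E$ with $E=E_0+E_f$. The columns of $E_0$ are copies of $e$, and $E_f$ is measurement noise. The matrices $E_0$, $E_f$, and $(U,Y_p)$ are independent.

The quadratic predictors compared in [2] return $Y_fg$, where $g$ solves

$$\min_{g,\delta}\ \delta^\top Q\delta+\lambda\|g\|^2\quad\text{s.t.}\quad Ug=v,\quad Y_pg=\mathbf y_{\rm ini}+\delta.\tag{6}$$

To solve (6), define

$$\Pi=I-U^\dagger U,\quad S=Y_p\Pi Y_p^\top,\quad V=\Pi Y_p^\top S^{-1/2},$$
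$$W=Y_fV,\quad z=S^{-1/2}(\mathbf y_{\rm ini}-Y_pU^\dagger v).$$

Then $V^\top V=I$, $UV=0$, and $Y_pV=S^{1/2}$. A component of $g$ in the kernel of $\mathrm{col}(U,Y_p)$ only increases the cost. The solution is therefore

$$g=U^\dagger v+VTz,\qquad \delta=-S^{1/2}(I-T)z,\tag{7}$$

with $T=P(P+\lambda I)^{-1}$ and $P=S^{1/2}QS^{1/2}$. The subspace predictor is the limiting case $T=I$. Moreover,

$$W=\Theta+N,\qquad \Theta=KS^{1/2},\qquad N=N_0+G,$$

where $N_0=E_0V$ and $G=E_fV$. The columns of $N_0$ are independent copies of $e$, and $G$ is a $q\times p$ standard Gaussian matrix. These two matrices are independent of each other and of $(U,Y_p,v,\mathbf y_{\rm ini})$.

**Lemma 1.** *If $T$ in (7) is a function of $(W,S)$, then*

$$J=J_0+\gamma\,\mathbb E\|(WT-\Theta)\Psi\|_F^2,\tag{8}$$

*where $J_0=\tau_0+\tau m/(\nu-1)$, $\gamma=(M-1)/(\nu-1)$, and $\Psi=S^{-1/2}\Lambda^{1/2}$. The matrix $S_0=(\Psi^\top\Psi)^{-1}$ is standard Wishart with $\nu$ degrees of freedom.*

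*Proof.* The prediction error is

$$K\delta+Eg-e=(WT-\Theta)z+EU^\dagger v-e.\tag{9}$$

Given $(U,Y_p,v,\mathbf y_{\rm ini})$, the variables $EU^\dagger$, $EV$, and $e$ are independent and centered, so the cross terms vanish. By (4), $\mathbb E\|U^\dagger v\|^2=m/(\nu-1)$. Hence the last two terms contribute $J_0$.

The matrix $R_p=Y_p-H_pU$ has independent $\mathcal N(0,\Lambda)$ columns and is independent of $U$. Thus $S=R_p\Pi R_p^\top$ is Wishart with scale $\Lambda$ and $\nu$ degrees of freedom, independently of $(U,v)$. Given $(U,v)$, the vector $S^{1/2}z=r-R_pU^\dagger v$ is independent of $R_p\Pi$ and has covariance $(1+\|U^\dagger v\|^2)\Lambda$. It follows that $\mathbb E(zz^\top\mid S,N)=\gamma\Psi\Psi^\top$, which gives (8). ∎

In particular, the subspace predictor has

$$J_{\rm Sub}=\tau_0+\tau\,\frac{m+p}{M-m-p-1}.\tag{10}$$

### C. The Model-Based Benchmark

Let $J^\star$ be the smallest MSE of $Y_fg$ subject to $Ug=v$, where $g$ may be any function of $(U,Y_p,v,\mathbf y_{\rm ini})$ *and of the true instance*. This class includes the subspace, signal matrix model, and Wasserstein predictors discussed in [2]. It also includes the minimum-MSE predictor with the true $\Gamma$.

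**Proposition 1.** *The value $J^\star$ is attained by (6) with $Q=K^\top K$ and $\lambda=\tau$. With $\Omega=\omega_\tau(\sqrt\nu K\Lambda^{1/2})$,*

$$\underline J:=\tau_0+\frac{\tau m+\Omega}{M}\ \le\ J^\star\ \le\ \tau_0+\tau\,\frac{m+k}{M-m-k-1}.\tag{11}$$

*Proof.* Such a $g$ is independent of $E$ and $e$. By the left side of (9), its conditional MSE is $\tau_0+\|K\delta\|^2+\tau\|g\|^2$, which proves the first claim. The minimum equals

$$\tau_0+\tau\|U^\dagger v\|^2+z^\top\Theta^\top(I+\Theta\Theta^\top/\tau)^{-1}\Theta z.$$

Taking expectations as in Lemma 1,

$$J^\star=J_0+\gamma\,\mathbb E\operatorname{tr}\big[(I+KSK^\top/\tau)^{-1}K\Lambda K^\top\big].$$

The trace is convex in $S$, and $\mathbb ES=\nu\Lambda$. Its mean is thus at least $\Omega/\nu$, which gives the lower bound.

The trace is also at most $\tau\operatorname{tr}[(KSK^\top)^\dagger K\Lambda K^\top]$. This is $\tau$ times the trace of an inverse standard Wishart matrix of size $\operatorname{rank}K\le k$. The upper bound follows from (4). ∎

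The price of a predictor is defined as

$$\mathcal P(\mathcal F)=\sup_{\text{instances}}J/J^\star,$$

with $n_u,n_y,L_0,L'$, and $M$ fixed.

**Remark 1.** The optimal weight involves $K$ rather than $\Gamma$. The calculation in [2] treats the noise in $Y_p$ and $\mathbf y_{\rm ini}$ as independent of $g$, whereas Proposition 1 accounts for the dependence. Predictors outside the benchmark class can have $J<J^\star$ on particular instances.

## III. Lower Bounds on the Mean-Squared Error

In this section, the possible gain of the algorithm in [2] is determined first. A lower bound for arbitrary predictors is then derived.

### A. The Plug-In Predictor

Algorithm 1 of [2] solves (6) with

$$Q=\hat\Gamma^\top\hat\Gamma,\qquad \lambda=q+\|\hat\Gamma\|_F^2,\qquad \hat\Gamma=Y_f\Pi Y_p^\top(S+\lambda_0I)^{-1}.$$

Its three variants use $\lambda_0=0$, $p$, and $p+q$. Denote its MSE by $J_{\rm Plug}$.

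**Theorem 1.** *Let $M\ge m+2p+5$, $\bar x=p/(\nu-p-5)$, and $\kappa_M=\big(\tfrac12-\tfrac14\bar x-2\lambda_0\sqrt{\bar x}\big)_+^2$. On every instance,*

$$J_{\rm Plug}\ \ge\ J_0+\kappa_M(J_{\rm Sub}-J_0)\ \ge\ \kappa_MJ_{\rm Sub}.$$

*The price of the plug-in predictor is at least $1+\kappa_Mp/m$. As $M\to\infty$, $\kappa_M\to1/4$, and no larger constant in the comparison with $J_{\rm Sub}$ holds for all dimensions.*

*Proof.* Put $\hat\Gamma_0=WS^{-1/2}$ and $D_0=S(S+\lambda_0I)^{-1}$. Then $\hat\Gamma=\hat\Gamma_0D_0$, so $\lambda\le\bar\lambda:=q+\|\hat\Gamma_0\|_F^2$. In (7), $P=(WD_0)^\top WD_0$. Since $\lambda s/(\lambda+s^2)\le\sqrt\lambda/2$ for all $s$,

$$\|WD_0(I-T)\|\le\tfrac12\bar\lambda^{1/2}.$$

Let $X=\|\Psi\|_F^2=\operatorname{tr}S_0^{-1}$, and note that $X\ge\operatorname{tr}S^{-1}$. We also have

$$\|W(I-D_0)\|\le\lambda_0\|\hat\Gamma_0\|\,\|S^{-1/2}\|\le\lambda_0(\bar\lambda X)^{1/2}.$$

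By (5), $\mathbb E(\bar\lambda\mid S)=q+\|K\|_F^2+\tau\operatorname{tr}S^{-1}\le\tau(1+X)$. Therefore

$$\mathbb E\|W(I-T)\Psi\|_F^2\le\tau\,\mathbb E\big[X(1+X)(\tfrac12+\lambda_0\sqrt X)^2\big].$$

Now use

$$\sqrt{1+X}\,(\tfrac12+\lambda_0\sqrt X)\le\tfrac12+\tfrac14X+\lambda_0(\sqrt X+X).$$

Under the probability measure with density $X/\mathbb EX$, (4) bounds the $L^2$ norm of $X$ by $\bar x\le1$. The norm of $\sqrt X$ is then at most $\sqrt{\bar x}$. Since $\tau\mathbb EX=\mathbb E\|N\Psi\|_F^2$,

$$\mathbb E\|W(I-T)\Psi\|_F^2\le\big(\tfrac12+\tfrac14\bar x+2\lambda_0\sqrt{\bar x}\big)^2\,\mathbb E\|N\Psi\|_F^2.$$

The first claim follows from $WT-\Theta=N-W(I-T)$, the triangle inequality in $L^2$, and (8).

Next take an instance with $A^{L_0}=0$. Then $\mathbf y_0$ is a function of $v$, so $K=0$, $\tau_0=0$, and $J^\star=J_0$. By (10), $J_{\rm Sub}-J_0\ge(p/m)J_0$. This gives the bound on the price.

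On the same instance, $W=G$ and $\|T\|\le\|G\|^2/(\|G\|^2+q)$. With $\varphi(t)=t^3/(1+t)^2$, (8) yields

$$J_{\rm Plug}/J_{\rm Sub}\le m/(m+p)+\mathbb E\varphi(\|G\|^2/q).$$

Let $n_u=L_0=1$, $n_y=L'^2$, and $L'\to\infty$. Then $m/p\to0$, and $\|G\|^2/q\to1$ in mean by (3). As $\varphi$ is Lipschitz, the right side, which does not depend on $M$, tends to $1/4$. ∎

### B. Arbitrary Predictors

**Theorem 2.** *Every predictor satisfies*

$$\mathcal P(\mathcal F)\ \ge\ \frac{M-m-k-1}{M+1}\,\max\Big\{1,\ \frac{m+p-q}{m+q}\Big\}.$$

*If $L'=1$, the maximum can be replaced by $\rho$.*

*Proof.* Take a first-order system with fixed $C\neq0$ and a unit-variance initial state independent of $v$. As its pole tends to infinity, $\tau_0\to\infty$. The bound with the first entry of the maximum then follows from $J\ge\tau_0$ and (11).

For the second entry we may assume $p>q$. Consider the system with $B=0$ and $D=0$ whose state consists of $L_0$ consecutive noise-free outputs, continued by $y_t=ay_{t-L'}$. It has lag $L_0$. Its noise-free past output is arbitrary, and $\mathbf y_0$ is $a$ times the last $q$ entries of that output.

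Let $\xi$ collect $v$ and the first $p-q$ entries of the noise-free past output. Its dimension is $d=m+p-q$. For $\Phi\in\mathbb R^{q\times d}$, define an instance by taking $\xi\sim\mathcal N(0,s^{-4}I)$ and setting the last $q$ entries to $\Phi\xi/a$. Then $\mathbf y_0=\Phi\xi$. Give $\Phi$ independent $\mathcal N(0,s^2)$ entries.

Reveal to the predictor the vectors $\xi_0,\dots,\xi_M$ of all trajectories, where $\xi_M$ belongs to the predicted one. Reveal its noisy future output as well. This can only reduce the Bayes risk. The observations that depend on $\Phi$ are $\Phi\xi_i$ and $\Phi\xi_i/a$, each in unit white noise. The Gaussian posterior covariance gives

$$\mathbb E_\Phi J\ \ge\ q\,\mathbb E\Big[\xi_M^\top\Big((1+a^{-2})\sum_{i=0}^M\xi_i\xi_i^\top+s^{-2}I\Big)^{-1}\xi_M\Big].$$

Rescale $\xi_i$ by $s^2$ and let $s\to0$. The $M+1$ numbers $\xi_j^\top(\sum_i\xi_i\xi_i^\top)^{-1}\xi_j$ are exchangeable and sum to $d$. By monotone convergence, the right side tends to

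$$\frac{qd}{(1+a^{-2})(M+1)}.$$

Applying $\Phi$ to the measured version of $\xi$ shows that $\tau_0\le\|\Phi\|_F^2$, so $\mathbb E_\Phi\tau_0\to0$. By (11),

$$\limsup_{s\to0}\mathbb E_\Phi J^\star\le\frac{q(m+q)}{M-m-q-1}.$$

Since $\mathbb E_\Phi J\le\mathcal P(\mathcal F)\,\mathbb E_\Phi J^\star$, letting $a\to\infty$ proves the claim.

If $L'=1$, use instead the noise-free recursion

$$y_t=\Phi\,\mathrm{col}(u_{t-L_0},\dots,u_t,y_{t-L_0},\dots,y_{t-1}).$$

Its observer form has order $p$ and lag $L_0$. Let $\xi$ consist of $v$ and the whole noise-free past output. The same argument applies with $d=m+p$ and without the factor $1+a^{-2}$. ∎

**Remark 2.** The Bayes calculation is the usual one for random-design regression; see [13]. For $L'=1$, the hard instances differ in their dynamics. For general $L'$, they differ only in the joint law of the initial state and the input, so even knowing $\Gamma$ does not help. Taking $a\uparrow1$ gives stable instances and loses a factor of two in the second entry of the maximum.

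## IV. A Thresholding Algorithm with Optimal Price

The plug-in predictor shrinks the singular values of $W$ that are due to noise, but does not remove them. In this section, it is shown that removing them suffices to match Theorem 2. Define

$$b=(\sqrt n+4\sqrt k)^2,\qquad \hat T=f(W^\top W),\qquad f(x)=(1-b/x)_+,\quad f(0)=0.\tag{12}$$

Since $0\preceq\hat T\prec I$, the resulting predictor is again of the form (6), with a data-dependent weight.

> **Algorithm 1. The thresholded data-driven predictor**
>
> 1. **Given:** the signal matrix $Z$, scaled to unit noise variance.
> 2. Compute $S$, $V$, $W$, and $\hat T$.
> 3. **Input:** $v$ and $\mathbf y_{\rm ini}$.
> 4. **Output:** $Y_fg$, with $g$ given by (7) for $T=\hat T$.

**Lemma 2.** *Let $W=\Theta+G$, where $\Theta\in\mathbb R^{q\times p}$ is any fixed matrix and $G$ is standard Gaussian. Then*

$$\mathbb E\|W\hat T-\Theta\|_F^2\le(1+9\eta)^2\,\omega_n(\Theta)+\sqrt b.$$

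*Proof.* The estimate maps each singular value $s$ of $W$ to $(s-b/s)_+$. It commutes with transposition, so we may assume that $W$ is $n\times k$. Put

$$T=\Theta^\top\Theta(\Theta^\top\Theta+nI)^{-1},\qquad T_L=\Theta\Theta^\top(\Theta\Theta^\top+nI)^{-1}.$$

Then $\Theta T=T_L\Theta$ and $\operatorname{tr}T_L=\operatorname{tr}T$. Also,

$$\mathbb E\|WT-\Theta\|_F^2=\omega_n(\Theta)=n\operatorname{tr}T.$$

The matrix $\hat T$ minimizes the convex function $\|W(I-T')\|_F^2+2b\operatorname{tr}T'$ over $T'\succeq0$. Indeed, the gradient at $\hat T$ is $2(bI-W^\top W)_+$, which is positive semidefinite and orthogonal to $\hat T$. Expanding $WT'-\Theta=G-W(I-T')$ therefore gives

$$\|W\hat T-\Theta\|_F^2\le\|WT-\Theta\|_F^2+2\langle G,W(\hat T-T)\rangle-2b\operatorname{tr}(\hat T-T).\tag{13}$$

Use $\Theta(\hat T-T)=\Theta(I-T)\hat T-T_L\Theta(I-\hat T)$, and put $\mu=\|G\|^2+\|G^\top\Theta(I-T)\|$. Then

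$$\langle G,W(\hat T-T)\rangle\le\mu\operatorname{tr}\hat T-\operatorname{tr}(G^\top GT)-\langle T_LG,\Theta(I-\hat T)\rangle.$$

In the last term, substitute $\Theta=W-G$ and the spectral decomposition $T_L=\sum_it_ia_ia_i^\top$. Since $\|W(I-\hat T)\|\le\sqrt b$ and $0\preceq I-\hat T\preceq I$,

$$-\langle T_LG,\Theta(I-\hat T)\rangle\le\sum_it_i\big(\sqrt b\,\|G^\top a_i\|+\|G^\top a_i\|^2\big).$$

The mean of the right side is at most $(\sqrt{kb}+k)\operatorname{tr}T$. Taking expectations in (13) and using $\operatorname{tr}\hat T\le k$,

$$\mathbb E\|W\hat T-\Theta\|_F^2\le(2b-n+2\sqrt{kb}+2k)\operatorname{tr}T+2k\,\mathbb E(\mu-b)_+.$$

The coefficient of $\operatorname{tr}T$ equals $n+18\sqrt{nk}+42k\le n(1+9\eta)^2$.

It remains to bound the last term. The columns of $\Theta$ lie in a fixed $k$-dimensional subspace, and $\|\Theta(I-T)\|\le\sqrt n/2$. Hence $\mu\le\|G\|^2+\sqrt n\|G'\|/2$ for a $k\times k$ standard Gaussian matrix $G'$. Let

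$$\zeta=\max\{0,\ \|G\|-\sqrt n-\sqrt k,\ \|G'\|-2\sqrt k\},\qquad h=(\zeta-2\sqrt k)_+.$$

Then $\sqrt\mu\le\sqrt n+\frac32\sqrt k+\frac54\zeta\le\sqrt b+\frac54h$. By (3), $\mathbb P(h>t)\le2e^{-2k-2t\sqrt k}$. Thus $\mathbb Eh\le e^{-2k}/\sqrt k$ and $\mathbb Eh^2\le e^{-2k}/k$. Since $\sqrt b\ge5$,

$$2k\,\mathbb E(\mu-b)_+\le\big(5\sqrt{kb}+\tfrac{25}8\big)e^{-2k}\le\sqrt b.\qquad∎$$

**Theorem 3.** *Let $M\ge16(m+p)$ and $\varepsilon=\sqrt{(m+p)/M}$. On every instance, the thresholded predictor satisfies*

$$J\le(1+c\varepsilon)(1+14\eta)^2\rho\,\underline J.\tag{14}$$

*Consequently,*

$$(1-2\varepsilon^2)\max\{\tfrac12,\,1-\eta^2\}\,\rho\ \le\ \inf_{\mathcal F}\mathcal P(\mathcal F)\ \le\ (1+c\varepsilon)(1+14\eta)^2\rho.\tag{15}$$

*Proof.* Let $s_-$ and $s_+$ be the extreme eigenvalues of $S_0/\nu$, and put $\bar s=\max(1,s_+)$. We first show that

$$\mathbb E(\bar s/s_-)\le1+c\varepsilon.\tag{16}$$

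With $\Delta=\|S_0/\nu-I\|$, we have $\bar s/s_-\le1+2\Delta/s_-$. Since $\nu\ge16p$, (3) gives $\mathbb E\Delta^2\le cp/\nu$ and $\mathbb P(s_-<1/4)\le e^{-\nu/32}$. By (4), $\mathbb Es_-^{-4}\le(2p)^4$. The Cauchy–Schwarz inequality yields

$$\mathbb Es_-^{-2}\le16+4p^2e^{-\nu/64}\le c,$$

and a second application yields (16).

Next put $\Theta'=\Theta+N_0$. Inserting the minimizer for $\omega_\tau(\Theta)$ into (2) shows that

$$\mathbb E\big(\omega_q(\Theta')\mid S\big)\le\omega_\tau(\Theta)+p\tau_0\le\bar s\,\Omega+p\tau_0.$$

The second inequality uses $\Theta\Theta^\top\preceq\bar s\,\nu K\Lambda K^\top$. We also have $\omega_q(\Theta')\le qk$ and $\omega_n\le(n/q)\omega_q$. Define

$$R=\min\{k,\ (\Omega+p\tau_0)/q\},\qquad R_1=(1+9\eta)^2nR+\sqrt b.$$

Lemma 2, applied conditionally on $(S,N_0)$, gives $\mathbb E(\|W\hat T-\Theta'\|_F^2\mid S)\le\bar sR_1$. Since $\mathbb E\|N_0\|_F^2=p\tau_0$,

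$$\mathbb E\big(\|W\hat T-\Theta\|_F^2\mid S\big)\le\bar s\big[(1+\varepsilon)R_1+(1+\varepsilon^{-1})p\tau_0\big].$$

Insert this into (8), using $\|\Psi\|^2=1/(\nu s_-)$ and (16). Both $1/(\nu-1)$ and $\gamma/\nu$ are at most $(1+c\varepsilon)/M$, and $m+p=\varepsilon^2M$. Hence

$$MJ\le(1+c\varepsilon)(M\tau_0+qm+R_1).\tag{17}$$

On the other hand, $\Omega\ge qR-p\tau_0$ gives

$$M\underline J\ge(1-\varepsilon^2)(M\tau_0+qm+qR).\tag{18}$$

The ratio $(qm+nR)/(qm+qR)$ is nondecreasing in $R$. At $R=k$ it equals $\rho$, because $nk=pq$. Furthermore, $\rho m\ge p/(2k)$, so $\sqrt b\le5\eta n\le10\eta\rho qm$. Since $(1+9\eta)^2+10\eta\le(1+14\eta)^2$, comparing (17) and (18) proves (14).

The upper bound in (15) follows from $\underline J\le J^\star$. For the lower bound, the prefactor in Theorem 2 is at least $1-2\varepsilon^2$. The maximum there equals $\rho$ if $p\le q$. If $p>q$, it is at least $\max\{1,\rho-1\}\ge\rho/2$ and at least $(1-q/p)\rho$. ∎

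**Remark 3.** If $L_0\le L'$, then $\rho=1$. The thresholded predictor is then within a universal constant of the benchmark on every instance, however many outputs there are. If $L_0>L'$, then $\rho\to L_0/L'$ as $n_y/n_u\to\infty$, and no predictor avoids a loss of this order.

## V. Confidence Region Analysis

A region $\mathcal Y(Z,v,\mathbf y_{\rm ini})$ is called *$\alpha$-valid*, for $0<\alpha<1$, if $\mathbb P(\mathbf y_0\in\mathcal Y)\ge\alpha$ on every instance. Such a region must allow for modes that are too weak to be detected. This is the mechanism behind the fourth-root bound of Li [14] in nonparametric regression.

**Theorem 4.** *Let $\mathcal Y$ be $\alpha$-valid. On every instance with lag $l<L_0$, and with $d=n_y\min(L_0-l,L')$,*

$$\mathbb P\Big((\operatorname{diam}\mathcal Y)^2\ge\frac{\alpha^4}{348}\sqrt{\frac dM}\Big)\ge\frac\alpha2.$$

*Proof.* Put $j=d/n_y$ and $\theta=\alpha^2/(8\sqrt{Md})$. To the noise-free output of each trajectory, add an independent sequence satisfying $\zeta_t=2\zeta_{t-j}$. Let its last $j$ values in the window form a vector $\bar\zeta\sim\mathcal N(0,\theta I_d)$.

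This defines another instance. To check its lag, suppose that a free response $f+\zeta$ vanishes at $l+j$ consecutive times, where $f$ is a free response of the original system. Then $f_{t+j}-2f_t$ is an original free response that vanishes at $l$ consecutive times, and hence from then on. So $f+\zeta$ obeys the recursion of $\zeta$ and also vanishes from then on. The observable part of the enlarged system thus has lag at most $l+j\le L_0$.

Given its inputs, each data column originally has output covariance at least $I$. The addition increases this covariance by a matrix of rank $d$ and norm at most $4\theta/3$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence of the new column law from the old one is at most $4d\theta^2/9$.

For the predicted trajectory, condition on $\bar\zeta$ and on the original noise-free trajectory. The addition shifts $\mathbf y_{\rm ini}$ by the past part of $\zeta$, whose mean squared norm is at most $d\theta/3$.

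Now compare the joint laws of $Z$, $v$, $\mathbf y_{\rm ini}$, the original $\mathbf y_0$, and the vector $\bar\zeta$ of the predicted trajectory. In the original instance, $\bar\zeta$ is drawn independently and not added. Since $d\le M$, the divergence is at most

$$\tfrac49Md\theta^2+\tfrac16d\theta\le\alpha^2/36.$$

By Pinsker's inequality, the total variation distance is below $\alpha/4$. Validity on the new instance therefore implies, on the original one,

$$\mathbb P(\mathbf y_0+\zeta_f\in\mathcal Y)\ge3\alpha/4,$$

where the future part $\zeta_f$ is independent of $(\mathcal Y,\mathbf y_0)$.

Let $t=\alpha^2/(16\mathrm e)$, and condition on $(\mathcal Y,\mathbf y_0)$ with $(\operatorname{diam}\mathcal Y)^2\le t\theta d$. The displayed event then confines $\bar\zeta$ to a ball of squared radius $t\theta d$. A centered ball has the largest Gaussian measure, so by the Chernoff bound the conditional probability is at most

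$$\mathbb P(\chi^2(d)\le td)\le(\mathrm et)^{d/2}\le\alpha/4.$$

Hence $(\operatorname{diam}\mathcal Y)^2>t\theta d$ with probability at least $\alpha/2$. Finally, $t\theta d=\alpha^4\sqrt{d/M}/(128\mathrm e)$ and $128\mathrm e<348$. ∎

**Corollary 1.** *Fix the dimensions, with $L_0\ge2$, and any nominal confidence level below one. The worst-case coverage of the data-driven region in Algorithm 1 of [2] tends to zero as $M\to\infty$.*

*Proof.* The squared diameter of that region is a fixed multiple of

$$\big\|\,\|g\|^2(I+\hat\Gamma\hat\Gamma^\top)+\hat\Gamma\hat\Gamma^\top\big\|.$$

Take a first-order instance with $A=0$. By (4) and (7), both $\|g\|^2$ and $\|\hat\Gamma\|_F^2$ have mean $O(1/M)$. The squared diameter is thus $O(1/M)$ in probability. For every $\alpha>0$, Theorem 4 excludes $\alpha$-validity once $M$ is large. ∎

The order in Theorem 4 is attained by validating the thresholded predictor on held-out columns.

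**Proposition 2.** *Let $\beta=1-\alpha$ and $M\ge32\max\{m+p,\,2/\beta\}$. There is an $\alpha$-valid ball such that, on every instance,*

$$\mathbb E(\operatorname{diam}\mathcal Y)^2\le c_\alpha\big(\rho J^\star+\sqrt{q/M}\big),$$

*where $c_\alpha$ depends only on $\alpha$.*

*Proof.* Run Algorithm 1 on $\lceil M/2\rceil$ columns. Given these columns, the predictor is linear, so its error is $\mathcal N(0,\Sigma)$ for some $\Sigma$. Put $t=\operatorname{tr}\Sigma$.

On the remaining $M_2$ columns, the residuals against the measured future outputs are independent $\mathcal N(0,\Sigma+I)$. Let $\hat t$ be their average squared norm minus $q$. It has mean $t$ and variance at most $2(t+\sqrt q)^2/M_2$. Since $\beta M_2\ge16$, Chebyshev's inequality gives

$$t\le\bar t:=2|\hat t|+4\sqrt{q/(\beta M_2)}$$

with probability at least $1-\beta/2$. By Markov's inequality, the squared prediction error exceeds $2t/\beta$ with probability at most $\beta/2$. The ball of squared radius $2\bar t/\beta$ around the prediction is therefore $\alpha$-valid.

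For its size, note that $\mathbb E|\hat t|\le2\mathbb Et+\sqrt{2q/M_2}$. Using half of the columns at most doubles $\underline J$, because $\Omega$ is nondecreasing in $\nu$. So (14) gives $\mathbb Et\le c\rho J^\star$. ∎

**Remark 4.** Suppose that $A^{L_0}=0$ and $l<L_0$. Then $\Gamma=0$, and the model-based region of [2], taken with $q$ degrees of freedom, is an exact confidence ball with diameter of order $M^{-1/2}$. By Theorem 4 and Proposition 2, the best order for an $\alpha$-valid region is $M^{-1/4}$. This remains true if validity is required only for stable systems. It suffices to use $\zeta_t=\zeta_{t-j}/2$ and to reduce $\theta$ by a factor depending on $L$.

## VI. Numerical Examples

In this section, the formulas are evaluated for two sets of dimensions. No simulation is involved.

First, consider the dimensions of the Monte Carlo study in [2]: $n_u=n_y=1$, $L_0=8$, $L'=12$, and $M=320$. When $A^{L_0}=0$, we obtain $J_{\rm Sub}=1.155$ and $J^\star=0.803$. On every instance, $J_{\rm Sub}/J^\star\le1.44$, so little can be gained in these dimensions. For unit noise variance, [2] reports $1.106$ for the subspace predictor and $0.833$ for the model-based predictor. That study uses a single experiment and a different law for the predicted trajectory, so the agreement is only indicative.

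Next, keep the windows and the single input, but take $n_y=100$. On an instance with $A^{L_0}=0$, the model-based predictor of [2] attains $J^\star$. Table I shows the other ratios.

**Table I.** The ratio $J/J^\star$ as $M\to\infty$, for $n_y=100$ and $A^{L_0}=0$.

| Predictor | Ratio | Obtained from |
|---|---|---|
| Subspace | $41$ | (10) |
| Plug-in, all three variants | at least $11$ | Theorem 1 |
| Thresholded | at most $1.007$ | Lemmas 1 and 2 |

## VII. Conclusions

For independent Gaussian experiments with $M\ge16(m+p)$, the worst-case cost of choosing the trajectory combination without a model is the factor $\rho$, up to a universal constant. Thresholding attains it, whereas the plug-in weight asymptotically gains at most a factor of four over the subspace predictor. Confidence regions behave differently: on short-memory systems, the absence of a model changes their rate of convergence.

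The constants are not optimized, and the exact price for past and future windows of comparable length remains open. Signal matrices built from a single experiment have dependent columns and are not covered by the proofs.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] M. Yin, A. Iannelli, and R. S. Smith, "Data-driven prediction with stochastic data: Confidence regions and minimum mean-squared error estimates," arXiv:2111.04789, 2021.

[3] R. S. Smith, M. Abdalmoaty, and M. Yin, "Optimal data-driven prediction and predictive control using signal matrix models," arXiv:2403.15329, 2024.

[4] F. Kaviani, I. Markovsky, and H. R. Ossareh, "Uncertainty quantification of data-driven output predictors in the output error setting," arXiv:2404.15098, 2024.

[5] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "Gaussian behaviors and stochastic data-driven control," arXiv:2607.15949, 2026.

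[6] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson, "Fundamental limits of data-driven predictive control," arXiv:2611.15289, 2026.

[7] J. Josse and S. Wager, "Bootstrap-based regularization for low-rank matrix estimation," *Journal of Machine Learning Research*, vol. 17, 2016.

[8] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, vol. 59, 1972.

[9] T. Matsuda, "Adapting to general quadratic loss via singular value shrinkage," arXiv:2205.13840, 2022.

[10] F. Bunea, Y. She, and M. H. Wegkamp, "Optimal selection of reduced rank estimators of high-dimensional matrices," *Annals of Statistics*, vol. 39, 2011.

[11] M. Gavish and D. L. Donoho, "Optimal shrinkage of singular values," arXiv:1405.7511, 2014.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

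[13] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Annals of Statistics*, vol. 50, 2022.

[14] K.-C. Li, "Honest confidence regions for nonparametric regression," *Annals of Statistics*, vol. 17, 1989.
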